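# When Can Rank Replace Dimension? Sampling and the Geometry of Private ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean geometry, unconstrained private convex empirical risk minimization has excess risk $\tilde O(\sqrt k/(n\epsilon))$ when the gradients span an unknown subspace of dimension $k$. We ask which other norms have this property. The answer depends on whether every point of the unit ball can be rounded to a small fixed dictionary, without bias and with bounded variance in every direction.

Given such a dictionary, we attain $\tilde O(\sqrt k/(n\epsilon))$ for all non-smooth convex losses. This gives the optimal rate, up to logarithms, in every $\ell_p$ geometry with $1\le p\le2$. Conversely, among norms whose dual has type 2, a dictionary is necessary under concentrated privacy. Under approximate privacy we characterize two classes completely. An unconditional norm has the property exactly when its dual has type 2, and an orthogonally invariant matrix norm has it exactly when it is equivalent to the Frobenius norm, both up to polylogarithmic factors. In particular, for the nuclear norm in high dimension the optimal rate is $\tilde\Theta(k/(n\epsilon))$, against $\tilde\Theta(\sqrt k/(n\epsilon))$ for $\ell_1$.

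## 1 Introduction

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) [DMNS06] if
$$\Pr[\mathcal M(\mathcal D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in\mathcal O]+\delta$$
for every event $\mathcal O$, whenever $\mathcal D'$ is obtained from $\mathcal D$ by replacing one record. In private empirical risk minimization (DP-ERM) the records are convex losses $\ell_1,\dots,\ell_n$ on $\mathbb R^d$, and we want to minimize
$$L(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta).$$
For Euclidean Lipschitz losses the optimal excess risk $L(\theta)-\min L$ is $\tilde\Theta(\sqrt d/(n\epsilon))$ [BST14], which says nothing about large models. However, if the domain is unconstrained and the gradients have rank $k$, then $k$ can replace $d$, even when the gradient subspace is unknown [SSTT21, LLH+22, LLL21]. This paper studies the geometry behind that fact.

### 1.1 Unbounded domain in a general norm

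Let $X=(\mathbb R^d,\|\cdot\|)$ have dual norm $\|\cdot\|_*$, and let $B$ and $B_*$ be the two unit balls. We write $|\cdot|$ for the Euclidean or Frobenius norm.

**Assumption 1.1 (Unconstrained domain).** Each $\ell_i:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz in $\|\cdot\|$, and $L$ has a minimizer of norm at most $C$. The output may be any point of $\mathbb R^d$.

**Assumption 1.2 (Low-rank gradients).** Let $V_i$ be the span of all subgradients of $\ell_i$. The subspace $V=\sum_iV_i$ has dimension at most $k$. The algorithm is given $k$ but not $V$.

Risks scale with $GC$, so we take $G=C=1$. Throughout, $\epsilon\le1$ and $\delta\le1/2$. Let $\mathcal R_X(k,n,\epsilon,\delta)$ be the infimum of the excess risks that an $(\epsilon,\delta)$-DP algorithm can guarantee, with probability $0.9$, under these assumptions. Privacy must hold for all datasets of convex $1$-Lipschitz losses, whatever their rank.

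A family of norms has the **rank property** if, for all $k\le d$ and all $n,\epsilon,\delta$,
$$\mathcal R_X(k,n,\epsilon,\delta)\le\operatorname{polylog}(dn/\delta)\cdot\frac{\sqrt k}{n\epsilon}.$$

### 1.2 Motivations

Lee, Liu and Lu [LLL21] prove a rank-dependent upper bound by sampling, and a lower bound that is the same in every $\ell_p$ geometry. Their upper bound is Euclidean, like its predecessors. These arguments use isotropic Gaussian noise, which restricts to the right noise on every subspace at once. Transferring them to $\ell_p$ by Hölder's inequality costs a factor $d^{1/p-1/2}$.

> **Question 1:** *Can rank replace dimension outside Euclidean geometry, for example in $\ell_1$?*

At full rank, a strongly convex regularizer of small range suffices for the rate $\sqrt d/(n\epsilon)$, and $\ell_p$ and Schatten-$p$ norms behave alike [GLLST23]. If $V$ is public, applying that result to $X/V^\perp$ gives $\sqrt k/(n\epsilon)$. One might expect the same condition to suffice when $V$ is unknown.

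> **Question 2:** *Which norms have the rank property? Is a strongly convex regularizer enough?*

### 1.3 Our contributions

**Question 1:** The answer is yes. We define a *sampling number* $s(X)$ and show that every family with $s(X)\le\operatorname{polylog}d$ has the rank property (Theorem 2.4). This covers $\ell_p$ for $1\le p\le2$, group norms, and norms whose unit balls are linear images of these. The losses need not be smooth or generalized linear.

**Question 2:** A regularizer is not enough. For every Schatten-$p$ norm with $p\ne2$, the optimal risk in high dimension is linear in $k$ (Theorem 3.4). For unconditional norms and for orthogonally invariant matrix norms, the rank property is equivalent to a small sampling number (Corollary 3.5).

Under concentrated DP we prove a dichotomy for all norms whose dual has type 2 (Corollary 3.2). Either $\tilde O(\sqrt k)$ records give constant accuracy at every rank, or $k$ records are needed at every polylogarithmic rank. The sampling number decides which case holds.

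| Article | Geometry | $n\epsilon\cdot$risk |
|---|---|---|
| [SSTT21, LLH+22, LLL21] | $\ell_2$ | $\tilde\Theta(\sqrt k)$ |
| [GLLST23] | $\ell_p$ and Schatten-$p$, $1\le p\le2$ | $\tilde O(\sqrt d)$ |
| Via [MY26] | any norm | $\tilde O(k)$ |
| This paper | $\ell_p$, $1\le p\le2$ | $\tilde\Theta(\sqrt k)$ |
| This paper | any norm | $\tilde O(s(X)^8\sqrt k)$ |
| This paper | Schatten-$p$, $p\ne2$, $d\ge k^{O_p(1)}$ | $\tilde\Theta(k)$ |

*Table 1: Rates for an unknown gradient subspace, with $n\ge k/\epsilon$ and $\delta\le1/(300n)$.*

### 1.4 Related work

Dimension-free bounds for unconstrained generalized linear models go back to [JT14]. Non-Euclidean private optimization is studied in [AFKT21, BGN21, GLLST23]. In $\ell_1$ geometry, nearly dimension-free rates are known for smooth losses [TTZ15] and generalized linear losses [BGM21]. These rates decay more slowly than $1/n$. For general non-smooth losses, a factor of about $\sqrt d$ is necessary [AFKT21, LLL21].

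Another approach is to learn the gradient subspace. Improving on [KMMST25], Moran and Yan [MY26] privately find a span containing all but $\tilde O(k/\epsilon)$ input vectors. We use their mechanism as one step. Discarding the missed records gives the rate $k/(n\epsilon)$, and our main task is to avoid discarding them. Gaucher et al. [GLSUZ26] show that an unknown subspace is costly in Euclidean mean estimation. In unconstrained ERM, we find that the cost depends on the norm.

Rounding a vector by sampling is Maurey's empirical method [Pis81]. Andoni, Błasiok and Filtser [ABF22] use it to communicate inner products in symmetric norms, and note that the spectral norm is hard in that model. Our algorithm also uses sample-and-aggregate [NRS07], iterative localization [FKT20] and stability of regularized ERM [BE02]. Our converse follows [BNS13] in extracting a representation from a private learner. The matrix lower bound uses Gaussian fingerprinting in the style of [BUV18, DSSUV15].

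## 2 Rank-dependent upper bound via dictionary sampling

We write $a\lesssim b$ when $a/b$ is at most a universal constant.

**Definition 2.1 (Dictionary).** For a finite set $\mathcal A\subset\mathbb R^d$ and $\sigma\ge1$, let $\mathcal W$ be the set of distributions $w$ on $\mathcal A$ such that
$$\mathbb E_{a\sim w}\langle a,v\rangle^2\le\sigma^2\|v\|_*^2\quad\text{for all }v.\tag{1}$$
Put $\theta(w)=\mathbb E_{a\sim w}a$. We call $\mathcal A$ a *$\sigma$-dictionary* if $B\subseteq\theta(\mathcal W)$. The *sampling number* $s(X)$ is the infimum of $\max\{\sigma,\log|\mathcal A|\}$ over all dictionaries.

The atoms $a$ may have very large norm. This is where the unconstrained domain is used.

For a distribution $\nu$ on $B_*$, let $S_\nu=\mathbb E_\nu vv^\top$ and $g_\nu\sim\mathcal N(0,S_\nu)$. The Gaussian type-2 constant of the dual norm is
$$\kappa(X)=\sup_\nu\big(\mathbb E\|g_\nu\|_*^2\big)^{1/2}\ge1.$$
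It is $O(\sqrt{\log 2d})$ for both $\ell_p$ and Schatten-$p$ when $1\le p\le2$.

**Lemma 2.2.** Let $\mathcal A$ be finite. Suppose that for every $u$ with $\|u\|_*=1$ and every $\nu$, some $a\in\mathcal A$ has $\langle a,u\rangle\ge1$ and $a^\top S_\nu a\le\sigma^2$. Then $\mathcal A$ is a $\sigma$-dictionary.

**Proposition 2.3.** If the norm is unconditional, that is, invariant under sign changes of coordinates, then $s(X)\lesssim\kappa(X)+\log(2d)$.

A linear image of a dictionary is a dictionary for the image of the ball, which gives further examples. We can now state the main upper bound.

**Theorem 2.4 (Approximate DP).** For every norm and all $k,n,\epsilon,\delta$,
$$\mathcal R_X(k,n,\epsilon,\delta)\lesssim\Big(s(X)+\log\frac{nk}\delta\Big)^8\cdot\frac{\sqrt k}{n\epsilon}.$$

Fix a $\sigma$-dictionary of size $M$. Define the entropy regularizer and the Hellinger distance by
$$\Psi(w)=\sum_aw(a)\log(Mw(a))\in[0,\log M],\qquad h(w,w')=|\sqrt w-\sqrt{w'}|.$$

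The idea is to optimize over $w\in\mathcal W$ and release about $k$ atoms drawn from $w$. Their average may be far from $\theta(w)$ in norm. It is close modulo $V^\perp$, which is all that the losses can see.

Entropy makes the minimizer stable in $h$, suggesting that $k$ draws cost only a factor $\sqrt k$ in privacy. But Hellinger stability does not imply privacy, because one record can multiply the mass of a few atoms by a large factor. We therefore solve the problem on $T$ disjoint batches and take a soft median, atom by atom.

Let $b_a=\max_{w\in\mathcal W}\sqrt{w(a)}$, and discard atoms with $b_a=0$. Given $w_1,\dots,w_T\in\mathcal W$ and $\beta>0$, put
$$N_a(x)=\#\{t:\sqrt{w_t(a)}>x\},\qquad z_a=\int_0^{b_a}e^{-\beta(T/2-N_a(x))_+}\,dx.$$
Add a symbol $\bot$ representing the zero vector, and define $\pi=\mathrm{Agg}(w_1,\dots,w_T)$ by
$$\pi(a)=\frac{z_a^2}{1+|z|^2},\qquad\pi(\bot)=\frac1{1+|z|^2}.$$
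This adds multiplicative stability while keeping Hellinger stability.

**Lemma 2.5.** Suppose $\tau:=\sqrt Me^{-\beta T/4}\le1$.

(a) Replacing one $w_t$ by $w_t'$ gives $\pi'$ with $|\log(\pi/\pi')|\le4\beta$ and $h(\pi,\pi')\le\beta h(w_t,w_t')$.

(b) The distribution $\pi$ satisfies (1) with $3\sigma$ in place of $\sigma$.

(c) For $w^*\in\mathcal W$ and $\bar h^2=\frac1T\sum_th(w_t,w^*)^2$, we have $\|2\mathbb E_\pi a-\theta(w^*)\|\le8\sigma(2\bar h+\tau)$.

**Algorithm 1: Localized dictionary sampling**

*Inputs:* losses $\ell_1,\dots,\ell_n$, a public convex function $H$, and parameters $J,\beta,\lambda$.

Set $m=\lceil(1200\sigma J)^2k\rceil$, $T=\lceil(4/\beta)\log(1600\sigma J\sqrt M)\rceil$, $R_j=\sigma2^{-j}$ and $c_0=0$. For $j=0,\dots,J-1$:

1. Assign each record independently and uniformly to one of $T$ batches $I_1,\dots,I_T$.
2. For each $t$, let $w_t$ minimize $\big(T\sum_{i\in I_t}\ell_i+H\big)(c_j+R_j\theta(w))+\lambda\Psi(w)$ over $\mathcal W$.
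3. Draw $a_1,\dots,a_m$ independently from $\mathrm{Agg}(w_1,\dots,w_T)$.
4. Set $c_{j+1}=c_j+\frac{2R_j}m\sum_la_l$.

*Output:* $c_J$.

Each round needs only constant relative accuracy. The ball used in the next round then contains a point that the losses cannot distinguish from the current solution.

**Lemma 2.6.** Algorithm 1 is $8Jm\beta^2$-zCDP (see Appendix B). For $2\le\gamma\le1/(4\beta)$, its order-$\gamma$ Rényi divergence on neighbors is at most $32\gamma Jm(\sigma^2\beta T/\lambda)^2$.

Suppose further that at most $r$ losses are nonzero, and that $\Phi=\sum_i\ell_i+H$ is $G_\Phi$-Lipschitz and invariant under translation by $V^\perp$, where $\dim V\le k$. If $\lambda\ge3200\sigma^3J\sqrt{rT}$, then with probability at least $0.97$,
$$\Phi(c_J)\le\min_{\sigma B}\Phi+J\lambda\log M+G_\Phi\sigma2^{-J}.$$

With suitable parameters, the total error is $\tilde O(\sqrt k/\epsilon+\sqrt{r/\epsilon})$. It remains to reduce $r$ from $n$ to $\tilde O(k/\epsilon)$. The next lemma is the span mechanism of [MY26], stated for records that are subspaces.

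**Lemma 2.7.** There is a $(2\epsilon,11\delta)$-DP algorithm that outputs a subspace $W\subseteq V$. Under Assumption 1.2, with probability at least $0.98$, at most
$$r=\big(k\log((n+1)/\delta)+4\big)/\epsilon$$
indices have $V_i\not\subseteq W$.

We then replace all records covered by $W$ with one public penalty. Write $F=nL$ and $\|\theta\|_W=\sup_{v\in W\cap B_*}\langle v,\theta\rangle$, and let $\Lambda=\sigma+\log(Mnk/\delta)$.

**Lemma 2.8.** Let $W$ be public, and let $P:\mathbb R^d\to\mathbb R^{\dim W}$ be linear with $\|\theta\|_W\le|P\theta|\le\sqrt{\dim W}\,\|\theta\|_W$. There is an $(\epsilon,\delta)$-DP algorithm that outputs a function $H(\theta)=n|P\theta-y|$. If $\dim W\le k$, then with probability at least $0.97$ some $\theta^\circ\in\sigma B$ satisfies
$$F(\theta^\circ)+2H(\theta^\circ)\le\min_BF+O(\Lambda^5\sqrt k/\epsilon).$$

Such a $P$ exists by John's theorem. Theorem 2.4 follows by running Algorithm 1 on $H$ and the missed records. The proofs are in Appendix C.

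## 3 Lower bounds for the unconstrained setting

We now examine whether a dictionary is needed. In all our hard instances, the losses have a common minimizer in $B$.

### 3.1 General lower bound by extracting a dictionary

The regularized exponential mechanism satisfies Gaussian DP [GLL22], and hence zCDP. For this notion we can treat arbitrary norms. Let $n_X(k)$ be the least $n$ for which a $1$-zCDP algorithm has excess risk at most $1/4$, with probability $0.9$, under Assumptions 1.1 and 1.2.

**Theorem 3.1.** For every norm and every $k$, we have $n_X(k)\lesssim s(X)^{16}\sqrt k$. Conversely, if $n_X(k)<k$, then
$$s(X)\lesssim n_X(k)^2+\kappa(X)+\log(2d).$$

For the converse, one term of the loss forces the output to correlate with a given direction $u$. Another term uses Gaussian probes to force $\theta^\top S_\nu\theta$ to be small. By group privacy, the algorithm's outputs on the zero dataset then supply the atoms required by Lemma 2.2. The proof is in Appendix D, and the following is immediate.

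**Corollary 3.2.** For a family of norms with $\kappa(X)\le\operatorname{polylog}d$, these are equivalent:

1. $s(X)\le\operatorname{polylog}d$.
2. $n_X(k)\le\sqrt k\operatorname{polylog}d$ for all $k$.
3. $n_X(k)<k$ for some $k\le\operatorname{polylog}d$.

Each of them implies the rank property.

### 3.2 Lower bounds for approximate DP

We first show that type 2 is necessary for the rank property, so the hypothesis of Corollary 3.2 excludes no positive example. Call $x_1,\dots,x_k\in B_*$ *$t$-shattered* if for every $\xi\in\{\pm1\}^k$, some $\theta\in B$ has $\xi_i\langle x_i,\theta\rangle\ge t$ for all $i$. Write $\mathcal R^1_X(k,m)=\mathcal R_X(k,m,1,1/(100m))$.

**Proposition 3.3.** If $k$ points are $t$-shattered, then $\mathcal R_X^1(k,k)\ge t/10$. If $\mathcal R^1_X(k,k)\le A/\sqrt k$ for all $k\le d$, then $\kappa(X)\lesssim1+A\log^{3/2}(2d)$.

In $\ell_p$ with $p\le2$, the rows of a $k\times k$ Hadamard matrix, scaled to unit dual norm, are $k^{-1/2}$-shattered. With the padding inequality (6) of Appendix E, this shows that Theorem 2.4 is tight for $\ell_p$ up to logarithms, in the regime of Table 1.

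**Motivation and main idea.** In $\ell_1$, an atom is found by selecting one of $d$ coordinates, which is cheap under privacy. The corresponding atom for the nuclear norm is a rank-one matrix, whose two directions must be estimated. We show that no choice of output avoids this cost. Random probes bound the Frobenius norm of the output. Fingerprinting then shows that an output of that size cannot correlate with the signal.

**Main result for matrix norms.** Let $X$ be a norm on $\mathbb R^{N\times N}$ invariant under left and right multiplication by orthogonal matrices. Normalize it so that $\|xy^\top\|=|x||y|$. Let $E_r$ be the projection onto the first $r$ coordinates, and set
$$\phi(r)=\|E_r\|_*,\qquad\Delta=\max_{r\le N}\max\Big\{\frac{\phi(r)}{\sqrt r},\frac{\sqrt r}{\phi(r)}\Big\}.$$
For Schatten-$p$ norms, $\Delta=N^{|1/p-1/2|}$.

**Theorem 3.4.** There is a universal $c>0$ with the following property. If $k\ge2$, $k^2\log k\le c\Delta$, $n\ge1/\epsilon$ and $\delta\le1/(300n)$, then
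$$c\min\Big\{1,\frac k{n\epsilon}\Big\}\le\mathcal R_X(k,n,\epsilon,\delta)\lesssim\frac{k\log(n/\delta)}{n\epsilon}.$$

**Corollary 3.5.** A family of unconditional norms has the rank property if and only if $\kappa(X)\le\operatorname{polylog}d$. A family of normalized orthogonally invariant matrix norms has it if and only if it is within $\operatorname{polylog}d$ factors of the Frobenius norm. In both classes, the rank property is equivalent to $s(X)\le\operatorname{polylog}d$.

## A Conclusion and limitations

Rank can replace dimension whenever the unit ball can be sampled from a small dictionary. Regularity of the norm alone does not suffice, as $\ell_1$ and the nuclear norm show.

Several questions remain. Our converse for arbitrary norms uses zCDP; under approximate DP we prove necessity of a dictionary only for the two classes in Corollary 3.5. The upper bound assumes exactly low-rank gradients, holds with constant probability, and has unoptimized logarithmic factors. It is also information-theoretic: the algorithm reads the losses in full, and Lemma 2.7 enumerates up to $(n+1)^k$ subspaces.

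## B Preliminaries

**Privacy** [BS16, Mir17]. Let $D_\gamma$ denote Rényi divergence. An algorithm is $\rho$-zCDP if $D_\gamma\le\rho\gamma$ on neighbors for all $\gamma>1$. We use these facts.

- Bounds on $D_\gamma$ add under adaptive composition.
- An $\epsilon_0$-DP algorithm is $\epsilon_0^2/2$-zCDP.
- Adding $\mathcal N(0,vI)$ to a query of Euclidean sensitivity $b$ gives $D_\gamma\le\gamma b^2/(2v)$.
- The bound $D_\gamma\le\epsilon/2$ at $\gamma=1+2\log(1/\delta)/\epsilon$ implies $(\epsilon,\delta)$-DP.
- For datasets differing in $b$ records, $\rho$-zCDP gives $\mathrm{KL}\le\rho b^2$, and $(\epsilon,\delta)$-DP gives $(b\epsilon,be^{b\epsilon}\delta)$-indistinguishability.

**Probability.** Besides Gaussian concentration and Dudley's inequality, we use three results.

- *Nets* [BEHW89]. For a set family of VC dimension $v$, a probability measure and $\eta\le1/2$, some $O((v/\eta)\log(1/\eta))$ points meet every member of measure at least $\eta$.
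- *Entropy* [MV03]. A class of $[-1,1]$-valued functions has $L_2(\nu)$ covering number at radius $t<1$ at most $(2/t)^{C\,\mathrm{fat}(ct)}$, for universal $c,C$. Here $\mathrm{fat}$ is the fat-shattering dimension.
- *Small balls* [CW01]. A polynomial $f$ of degree at most two in Gaussian variables has $\Pr[|f|<\eta(\mathbb Ef^2)^{1/2}]\lesssim\sqrt\eta$.

**Convexity.** By duality, $\|\theta\|_W=\min\{\|\theta'\|:\theta'-\theta\in W^\perp\}$. The set $\mathcal W$ is compact and convex, and $\theta(\mathcal W)\subseteq\sigma B$.

Suppose $w,w'$ satisfy (1) with constants $\sigma_1,\sigma_2$. Factoring $w-w'=(\sqrt w-\sqrt{w'})(\sqrt w+\sqrt{w'})$ and applying Cauchy–Schwarz gives
$$\|\mathbb E_wa-\mathbb E_{w'}a\|\le(\sigma_1+\sigma_2)h(w,w').\tag{2}$$

Let $\hat w$ minimize $Q(w)=f(w)+\mu|Aw-y|^2+\lambda\Psi(w)$ over $\mathcal W$, where $f$ is convex, $A$ is linear and $\mu\ge0$. Then
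$$Q(w)-Q(\hat w)\ge\lambda h(w,\hat w)^2+\mu|A(w-\hat w)|^2.\tag{3}$$
To see this, put $w_x=xw+(1-x)\hat w$. The convexity gap of $\Psi$ at $w_x$ is
$$x\,\mathrm{KL}(w\|w_x)+(1-x)\mathrm{KL}(\hat w\|w_x)\ge xh(w,w_x)^2,$$
and that of the quadratic is $x(1-x)|A(w-\hat w)|^2$. Use $Q(w_x)\ge Q(\hat w)$, divide by $x$, and let $x\to0$.

Suppose $f$ is changed by a function that is $\Gamma$-Lipschitz in $h$, and remains convex. Let $\hat w'$ be the new minimizer. Adding (3) for the two objectives gives
$$2\lambda h(\hat w,\hat w')^2+2\mu|A(\hat w-\hat w')|^2\le\Gamma h(\hat w,\hat w').\tag{4}$$
In particular, $h(\hat w,\hat w')\le\Gamma/(2\lambda)$.

## C Omitted proofs for Section 2

### C.1 Proof of Lemma 2.2

Fix $u$ with $\|u\|_*=1$. Apply the minimax theorem to $\mathbb E_wa^\top S_\nu a$, with $w$ ranging over distributions on $\{a\in\mathcal A:\langle a,u\rangle\ge1\}$. It gives $w\in\mathcal W$ with $\langle\theta(w),u\rangle\ge1$. So the support function of the compact convex set $\theta(\mathcal W)$ dominates that of $B$. ∎

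### C.2 Proof of Proposition 2.3

The dual norm is also unconditional, and hence monotone in the absolute values of the coordinates. Rescale so that $\|e_j\|_*=1$ for all $j$.

Given $u$ and $\nu$, let $t_j=\sqrt{(S_\nu)_{jj}}+1/d$. Since $\sqrt{(S_\nu)_{jj}}=\sqrt{\pi/2}\,\mathbb E|(g_\nu)_j|$, Jensen's inequality gives
$$\|t\|_*\le\sqrt{\pi/2}\,\kappa+1<3\kappa.$$
Hence some $j$ has $|u_j|\ge t_j/(3\kappa)$. As $1/(3\kappa d)\le|u_j|\le1$, some integer $0\le l\le\lceil\log_2(3\kappa d)\rceil$ has $1\le2^l|u_j|<2$.

The atom $a=\operatorname{sign}(u_j)2^le_j$ satisfies $\langle a,u\rangle\ge1$ and $a^\top S_\nu a\le36\kappa^2$. By Lemma 2.2, these $O(d\log(3\kappa d))$ atoms form a $6\kappa$-dictionary. ∎

### C.3 Proof of Lemma 2.5

The vector $\sqrt\pi$ is the Euclidean projection of $(z,1)$ onto the unit ball. It is therefore a $1$-Lipschitz function of $z$.

(a) The count $N_a(x)$ changes by at most one, so $z_a$ changes by a factor of at most $e^\beta$. Thus $\pi$ changes by a factor of at most $e^{4\beta}$. The count changes only on an interval of length $|\sqrt{w_t(a)}-\sqrt{w_t'(a)}|$, and there the integrand changes by at most $\beta$. Hence $|z-z'|\le\beta h(w_t,w_t')$.

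For the other parts, fix $x_a\in[0,b_a]$ and let $d_a^2=\frac1T\sum_t(\sqrt{w_t(a)}-x_a)^2$. At most $T/4$ indices have $|\sqrt{w_t(a)}-x_a|>2d_a$. So the integrand equals $1$ below $x_a-2d_a$, and is at most $e^{-\beta T/4}$ above $x_a+2d_a$. Therefore
$$|z_a-x_a|\le2d_a+e^{-\beta T/4}b_a.\tag{5}$$

(b) Take $x_a=0$. Then $d_a^2=\bar w(a)$, where $\bar w=\frac1T\sum_tw_t\in\mathcal W$. For $v\in B_*$, condition (1) gives $b_a^2\langle a,v\rangle^2\le\sigma^2$. By (5),
$$\Big(\sum_az_a^2\langle a,v\rangle^2\Big)^{1/2}\le2\sigma+\tau\sigma\le3\sigma.$$
Since $\pi(a)\le z_a^2$, the claim follows.

(c) Take $x_a=\sqrt{w^*(a)}$. Since $b_a\le1$, (5) gives $|z-\sqrt{w^*}|\le2\bar h+\tau$. The vector $\sqrt{w^*}$ corresponds to the distribution $\pi^*=\frac12w^*+\frac12\delta_\bot$, whose mean is $\theta(w^*)/2$. Thus $h(\pi,\pi^*)\le2\bar h+\tau$. Apply (2) with constants $3\sigma$ and $\sigma$. ∎

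### C.4 Proof of Lemma 2.6

Condition on the rounds before $j$, and put $f_i(w)=\ell_i(c_j+R_j\theta(w))$. By (2), each $f_i$ is $\Gamma$-Lipschitz in $h$, with $\Gamma=2\sigma^2$.

**Privacy guarantee.** The batches are independent of the data, so fix them. Replacing a record changes only one $w_t$, and by (4) it moves by at most $T\Gamma/\lambda$. By Lemma 2.5(a), each of the $Jm$ draws is $4\beta$-DP. This gives the zCDP bound.

Let $\varrho=\pi/\pi'\le e^{4\beta}$. For $2\le\gamma\le1/(4\beta)$, Taylor's theorem gives
$$\varrho^\gamma\le1+\gamma(\varrho-1)+\tfrac e2\gamma(\gamma-1)(\varrho-1)^2.$$
Also $(\varrho-1)^2\le(1+e^{1/4})^2(\sqrt\varrho-1)^2$. Taking expectations under $\pi'$,
$$D_\gamma(\pi\|\pi')\le8\gamma h(\pi,\pi')^2\le8\gamma(\beta T\Gamma/\lambda)^2.$$
Composing the $Jm$ draws proves the Rényi bound.

**Utility guarantee.** Let $w^*$ minimize $\Phi(c_j+R_j\theta(w))+\lambda\Psi(w)$. We first compare it with a batch solution. Fix $t$ and let $\xi_i=\mathbf 1[i\in I_t]$. Adding (3) for the two objectives gives
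$$2\lambda h(w_t,w^*)^2\le\sum_i(1-T\xi_i)\big(f_i(w_t)-f_i(w^*)\big).$$
Let $w^{i,0}$ and $w^{i,1}$ be the batch solutions with $\xi_i$ set to $0$ and $1$. Since $\mathbb E\xi_i=1/T$, the $i$th term has expectation
$$(1-1/T)\,\mathbb E\big[f_i(w^{i,0})-f_i(w^{i,1})\big]\le\Gamma\cdot\frac{T\Gamma}{2\lambda}$$
by (4). At most $r$ terms are nonzero, so $\mathbb E\bar h^2\le rT\sigma^4/\lambda^2$.

Next we bound the sampling error given $\pi$. The functions $a\mapsto\langle a,v\rangle$ with $v\in V$ form a subspace of $L_2(\pi)$ of dimension at most $k$. Let $(\varphi_q)$ be an orthonormal basis. By Lemma 2.5(b), the coefficient vector of any $v\in V\cap B_*$ has length at most $3\sigma$. By Cauchy–Schwarz,
$$\mathbb E\Big\|\frac1m\sum_la_l-\mathbb E_\pi a\Big\|_V\le3\sigma\Big(\sum_q\frac{\operatorname{Var}_\pi\varphi_q}m\Big)^{1/2}\le3\sigma\sqrt{k/m}.$$
Combining this with Lemma 2.5(c) and the choice of parameters,
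$$\mathbb E\Big\|\frac2m\sum_la_l-\theta(w^*)\Big\|_V\le6\sigma\sqrt{\frac km}+\frac{16\sigma^3\sqrt{rT}}\lambda+8\sigma\tau\le\frac3{200J}.$$
By Markov's inequality and a union bound, with probability at least $0.97$ this error is at most $1/2$ in every round.

On that event, put $o_j=\min_{c_j+R_jB}\Phi$ and $\theta_j=c_j+R_j\theta(w^*)$. The dictionary property gives $\Phi(\theta_j)\le o_j+\lambda\log M$. Since $\|c_{j+1}-\theta_j\|_V\le R_{j+1}$, the ball $c_{j+1}+R_{j+1}B$ meets $\theta_j+V^\perp$. Hence
$$o_{j+1}\le\Phi(\theta_j)\le o_j+\lambda\log M.$$
Finally, $o_0=\min_{\sigma B}\Phi$ and $\Phi(c_J)\le o_J+G_\Phi R_J$. ∎

### C.5 Proof of Lemma 2.7

We follow [MY26]. The candidates are the distinct subspaces $\sum_{i\in I}V_i$ with $I\subseteq[n]$. Sample one with probability proportional to
$$\omega(W)=\delta^{\dim W}\exp\big(-\epsilon\,\#\{i:V_i\not\subseteq W\}\big).$$

Suppose record $i$ changes from the zero loss to a loss with subspace $V_i$. Each old candidate remains a candidate, and its weight is multiplied by a factor in $[e^{-\epsilon},1]$.

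For a new candidate $W'$, let $W$ be the sum of the $V_l\subseteq W'$ with $l\ne i$. Then $W$ is an old candidate, $W\subsetneq W'$, and $W'=W+V_i$. So the map $W'\mapsto W$ is injective. The two subspaces miss the same records of their respective datasets, so $\omega'(W')\le\delta\omega(W)$.

If $Z$ is the old total weight, the new candidates therefore weigh at most $\delta Z$, and the new total lies in $[e^{-\epsilon}Z,(1+\delta)Z]$. The two output laws are thus $(\epsilon,e\delta)$-indistinguishable in both directions. A replacement consists of two such steps, which gives $(2\epsilon,11\delta)$-DP.

If $\dim V\le k$, every candidate is a sum of at most $k$ of the $V_i$. There are at most $(n+1)^k$ candidates, and $\omega(V)\ge\delta^k$. The probability of missing more than $r$ records is at most $(n+1)^k\delta^{-k}e^{-\epsilon r}=e^{-4}<0.02$. ∎

### C.6 Proof of Lemma 2.8

Set
$$J=\lceil\log_2(4\sigma nk)\rceil,\quad\gamma=1+\frac{2\log(1/\delta)}\epsilon,\quad\lambda_0=\frac{\sqrt k}\epsilon,\quad\zeta=\frac{\sigma^2J\gamma}{\epsilon\lambda_0},\quad\mu_j=\frac{4^{j-1}}k.$$
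Let $U(w)=F(\theta(w))+\lambda_0\Psi(w)$ and $y_0=0$. For $j=1,\dots,J$, compute
$$w_j=\arg\min_{w\in\mathcal W}\ U(w)+\mu_j|P\theta(w)-y_{j-1}|^2,\qquad y_j=P\theta(w_j)+g_j,$$
where $g_j\sim\mathcal N(0,(\zeta/\mu_j)I)$. Output $y=y_J$.

By (2), replacing a record changes $U$ by a function that is $4\sigma$-Lipschitz in $h$. By (4), the squared sensitivity of $P\theta(w_j)$ is at most
$$\max_{x\ge0}\frac{2\sigma x-\lambda_0x^2}{\mu_j}=\frac{\sigma^2}{\lambda_0\mu_j}.$$
Each round therefore has $D_\gamma\le\epsilon/(2J)$, which proves privacy.

Comparing $w_1$ with a distribution whose mean minimizes $F$ on $B$ gives $U(w_1)\le\min_BF+\lambda_0\log M+1$. Comparing $w_{j+1}$ with $w_j$ gives $U(w_{j+1})\le U(w_j)+4\mu_j|g_j|^2$.

Let $\Xi=\sum_j\mu_j|g_j|^2$ and $\theta^\circ=\theta(w_J)$. Then
$$F(\theta^\circ)\le\min_BF+\lambda_0\log M+1+4\Xi.$$
Since $\mu_J\ge n^2$, we also have $H(\theta^\circ)=n|g_J|\le\sqrt\Xi\le1+\Xi$. By Markov's inequality, with probability at least $0.97$,
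$$\Xi\le40Jk\zeta\lesssim\Lambda^5\sqrt k/\epsilon.\qquad∎$$

### C.7 Proof of Theorem 2.4

Choose a dictionary with $\sigma,\log M\le2s(X)$. Obtain $W$ from Lemma 2.7 and $H$ from Lemma 2.8. Replace each loss with $V_i\subseteq W$ by zero. Run Algorithm 1 with $J,\gamma$ as in C.6, $r$ as in Lemma 2.7, and
$$\beta=\frac1{4\gamma},\qquad\lambda=3200\sigma^3J\sqrt{rT}+8\sigma^2\beta T\sqrt{\gamma Jm/\epsilon}.$$

**Privacy guarantee.** Given $W$, the replacement acts on each record separately. Lemma 2.6 gives $D_\gamma\le\epsilon/2$ for the last stage. The three stages together are $(4\epsilon,13\delta)$-DP. Rescaling $\epsilon$ and $\delta$ changes only the constant in the theorem.

**Utility guarantee.** Since $W\subseteq V$, the function $\Phi$ is invariant under $V^\perp$. It is $2nk$-Lipschitz, so $G_\Phi\sigma2^{-J}\le1$. All three stages succeed with probability at least $0.9$.

A loss with $V_i\subseteq W$ is $1$-Lipschitz in $\|\cdot\|_W$, and $n\|c_J-\theta^\circ\|_W\le H(c_J)+H(\theta^\circ)$. Hence
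$$F(c_J)\le\big[\Phi(c_J)-\Phi(\theta^\circ)\big]+\big[F(\theta^\circ)+2H(\theta^\circ)\big]\le J\lambda\log M+\min_BF+O(\Lambda^5\sqrt k/\epsilon).$$
The parameters satisfy
$$J,\ \beta T\lesssim\Lambda,\qquad\gamma\lesssim\Lambda/\epsilon,\qquad T\lesssim\Lambda^2/\epsilon,\qquad r\lesssim\Lambda k/\epsilon,\qquad m\lesssim\Lambda^4k.$$
So $\lambda\lesssim\Lambda^6\sqrt k/\epsilon$ and $J\lambda\log M\lesssim\Lambda^8\sqrt k/\epsilon$. Divide by $n$. ∎

## D Omitted proof for Section 3.1

**Upper bound in Theorem 3.1.** Run Algorithm 1 with
$$H=0,\quad J=\lceil\log_2(8\sigma)\rceil,\quad\beta=(8Jm)^{-1/2},\quad\lambda=3200\sigma^3J\sqrt{nT}.$$
By Lemma 2.6 with $r=n$, it is $1$-zCDP and has excess risk at most $1/8+O(s(X)^6\sqrt{T/n})$. Since $T\lesssim s(X)^4\sqrt k$, some $n\lesssim s(X)^{16}\sqrt k$ suffices.

**Converse.** Let $n=n_X(k)<k$, and fix an algorithm attaining it. Fix $u$ with $\|u\|_*=1$ and a distribution $\nu$. Draw independent $g_i\sim\mathcal N(0,S_\nu)$, let $x_i=g_i/\max\{1,\|g_i\|_*\}$, and use the losses
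$$\ell_i(\theta)=\tfrac12(1-\langle u,\theta\rangle)_++\tfrac12(|\langle x_i,\theta\rangle|-1)_+.$$
The rank is at most $n+1\le k$, and a point of $B$ with $\langle u,\theta\rangle=1$ has zero loss. With probability at least $0.9$ the output has $L(\theta)\le1/4$. In that case $\langle u,\theta\rangle\ge1/2$, and $|\langle x_i,\theta\rangle|\le2$ for at least half of the indices.

For a large constant $K$, let $\mathcal B_i$ be the event that $\theta^\top S_\nu\theta>K^2\kappa^2$ and $|\langle x_i,\theta\rangle|\le2$. On $\mathcal B_i$, either $\|g_i\|_*>\sqrt K\kappa$ or $|\langle g_i,\theta\rangle|\le2\sqrt K\kappa$.

If record $i$ is replaced by zero, then $\theta$ is independent of $g_i$. In that experiment $\mathcal B_i$ has probability at most $1/K+2/\sqrt K\le3/\sqrt K$. Since $D_2\le2$, Cauchy–Schwarz gives $\Pr[\mathcal B_i]\le e(3/\sqrt K)^{1/2}$ in the real experiment. Choose $K$ so that this is at most $0.2$. Then
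$$\Pr\big[L(\theta)\le1/4,\ \theta^\top S_\nu\theta>K^2\kappa^2\big]\le\frac2n\sum_i\Pr[\mathcal B_i]\le0.4.$$
So on some fixed dataset, the output lies with probability at least $1/2$ in
$$\mathcal E_{u,\nu}=\{\theta:\langle u,\theta\rangle\ge1/2,\ \theta^\top S_\nu\theta\le K^2\kappa^2\}.$$

Let $\pi_0$ be the output law on the all-zero dataset. It does not depend on $u$ or $\nu$. Group privacy and data processing give
$$\tfrac12\log\frac1{\pi_0(\mathcal E_{u,\nu})}-\log2\le n^2,$$
so $\pi_0(\mathcal E_{u,\nu})\ge e^{-2n^2}/4$.

Each $\mathcal E_{u,\nu}$ is an intersection of two halfspaces in the variables $(\theta,\theta\theta^\top)$, so the family has VC dimension $O(d^2)$. By the net theorem, some $O(d^2n^2e^{2n^2})$ points meet all these sets. By Lemma 2.2, multiplying these points by two gives a $2K\kappa$-dictionary. ∎

## E Omitted proofs for Section 3.2

We begin with the usual padding argument. Let $b=\lfloor1/\epsilon\rfloor$, and suppose $mb\le n$ and $\delta\le1/(300n)$. Repeat each of $m$ records $b$ times and fill the dataset with zero losses. This preserves the rank. By group privacy, an $(\epsilon,\delta)$-DP algorithm becomes $(1,1/(100m))$-DP in the original records. Hence
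$$\mathcal R_X(k,n,\epsilon,\delta)\ge\frac{mb}n\,\mathcal R_X^1(k,m).\tag{6}$$

### E.1 Proof of Proposition 3.3

Choose uniform signs $\xi_i$ and use the losses $(t-\xi_i\langle x_i,\theta\rangle)_+$. They vanish at a common point of $B$. An output with loss at most $t/10$ reveals at least $90\%$ of the signs. If this happens with probability $0.9$, a random sign is guessed correctly with probability at least $0.81$. But $(1,0.01)$-DP limits that probability to $(e+0.01)/(e+1)<0.75$. This proves the first claim.

Now view $B$ as a class of linear functions on $B_*$. Since $B$ is convex and symmetric, fat-shattering can be centered at zero, as in our definition. Shattered points are linearly independent, so there are at most $d$ of them. The first claim therefore gives $\mathrm{fat}(t)\lesssim A^2/t^2$.

The canonical metric of the process $\langle\theta,g_\nu\rangle$ is the $L_2(\nu)$ metric. Its increments over distances at most $t_0$ have expected supremum at most $t_0\sqrt d$. Dudley's inequality with $t_0=d^{-1/2}$ and the entropy bound give
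$$\mathbb E\|g_\nu\|_*\lesssim1+\int_{d^{-1/2}}^1\frac{A\sqrt{\log(2/t)}}t\,dt\lesssim1+A\log^{3/2}(2d).$$
Finally, $\operatorname{Var}\|g_\nu\|_*\le1$ by the Gaussian Poincaré inequality. ∎

### E.2 Gaussian fingerprinting

**Lemma E.1.** Let $u,g_1,\dots,g_m$ be independent standard Gaussian vectors, and let $u_i=u+g_i$. Let $Z$ be a matrix with $|Z|\le1$, computed from $(u_1,\dots,u_m)$ by a $(1,1/(100m))$-DP algorithm. Then with probability at least $0.97$,
$$\max_i|Zu_i|\le t_m:=4m\big(1+\sqrt{2\log(300m)}\big).$$

*Proof.* Put $t=t_m/(4m)$. If a standard Gaussian vector $g$ is independent of $Z$, concentration gives $\Pr[|Zg|>t]\le1/(300m)$. Replacing $u_i$ by zero makes $Z$ independent of $g_i$, so privacy gives
$$\Pr[|Zg_i|>t]\le\frac e{300m}+\frac1{100m}.$$
The vector $g_0=(u-\sum_{l=1}^mg_l)/\sqrt{m+1}$ is standard Gaussian and uncorrelated with every $u_i$. It is therefore independent of $Z$. With probability at least $0.97$, all of $|Zg_0|,\dots,|Zg_m|$ are at most $t$. Now use $u_i=g_i+\sum_{l=1}^mg_l+\sqrt{m+1}\,g_0$. ∎

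### E.3 Proof of Theorem 3.4

**Upper bound.** This part holds in every norm. Obtain $W$ from Lemma 2.7, and take a $1/n$-net of $B$ in $\|\cdot\|_W$ consisting of at most $(3n)^k$ points of $B$. Some net point has excess risk at most $(1+2r)/n$, with $r$ as in that lemma. Select a net point by the exponential mechanism with score $F(0)-F(\theta)$, which has sensitivity at most $2$. This adds $O(k\log(3n)/(n\epsilon))$.

**Lower bound.** Let $m=\min\{\lfloor k/2\rfloor,\lfloor n/b\rfloor\}\ge1$. By (6), it suffices to prove $\mathcal R_X^1(k,m)\ge1/800$. Suppose an algorithm attains $1/800$.

Now let $r$ be an index attaining $\Delta$. Since $1\le\phi(r)\le r$, we have $r\ge\Delta^2$. For small $c$, this makes $r$ larger than $m$ and larger than any required constant. All losses will depend only on the top-left $r\times r$ block, and $\theta$ denotes that block of the output.

For matrices supported on the block,
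$$\|A\|_*\le\phi(r)\|A\|_{\rm op},\qquad\|A\|\le\frac r{\phi(r)}\|A\|_{\rm op},\qquad\|xy^\top\|_*=|x||y|.$$
The second inequality uses $\|E_r\|\,\|E_r\|_*=r$, which follows by averaging over the symmetries of the block.

Each record consists of a *signal* $y_i$ and an independent *probe* $x_i$, with loss
$$\ell_i(\theta)=\tfrac12\big(\tfrac1{20}-\langle y_i,\theta\rangle\big)_++\tfrac12\big(|\langle x_i,\theta\rangle|-1\big)_+.$$
If $x_i$ or $y_i$ lies outside $B_*$, use the zero loss instead. The rank is at most $2m\le k$.

*Case 1: $\phi(r)=\sqrt r/\Delta$.* Take two independent families $u_i=u+g_i$ and $v_i=v+g_i'$ in $\mathbb R^r$, as in Lemma E.1, and independent standard Gaussian matrices $G_i$. Set
$$y_i=\frac{u_iv_i^\top}{4r},\qquad x_i=\chi G_i,\qquad\chi=\frac\Delta{3r},\qquad\theta^*=\frac{uv^\top}{|u||v|}.$$

*Case 2: $\phi(r)=\Delta\sqrt r$.* Take one family $u_i=u+g_i$ in $\mathbb R^{r\times r}$, and independent standard Gaussian vectors $f_i,f_i'\in\mathbb R^r$. Set
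$$y_i=\frac{u_i}{4r\Delta},\qquad x_i=\chi f_if_i'^\top,\qquad\chi=\frac1{4r},\qquad\theta^*=\frac{\Delta u}{3r}.$$

By Gaussian concentration, the following bounds hold for all $i$ with probability $1-me^{-\Omega(r)}\ge0.99$.

- In Case 1, $|u_i|,|v_i|\le2\sqrt r$ and $\|G_i\|_{\rm op}\le3\sqrt r$. Also $\langle u_i,u\rangle/|u|$ and $\langle v_i,v\rangle/|v|$ are at least $\sqrt r/2$.
- In Case 2, $|f_i|,|f_i'|\le2\sqrt r$, $\|u_i\|_{\rm op}\le4\sqrt r$ and $\|u\|_{\rm op}\le3\sqrt r$. Also $\langle u_i,u\rangle\ge0.6r^2$.

On this event $x_i,y_i\in B_*$, $\theta^*\in B$, and every loss vanishes at $\theta^*$.

Choose an index $i$ uniformly, independently of everything else. We derive three bounds.

*Accuracy.* By Markov's inequality, with probability at least $0.99\cdot0.9\cdot0.9>0.8$, the event above holds and $\ell_i(\theta)\le1/80$. Then
$$\langle y_i,\theta\rangle\ge1/40,\qquad|\langle x_i,\theta\rangle|\le2.\tag{7}$$

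*Probes.* For fixed $\theta$, the quantity $\langle x_i,\theta\rangle$ is a Gaussian polynomial of degree at most two, with second moment $\chi^2|\theta|^2$. Replace record $i$ by zero, apply the small-ball bound, and then use privacy. For a small universal $\eta>0$,
$$|\langle x_i,\theta\rangle|\ge\eta\chi|\theta|\tag{8}$$
fails with probability at most $O(\sqrt\eta)+0.01\le0.1$.

*Signals.* In Case 1, apply Lemma E.1 to $(v_l)$ with $Z=\theta/|\theta|$, and to $(u_l)$ with $Z=(\theta v_i)^\top/|\theta v_i|$. We read $0/0$ as $0$. In each application the remaining data are independent of the family in question, and count as internal randomness. With probability at least $0.94$,
$$|u_i^\top\theta v_i|\le t_m|\theta v_i|\le t_m^2|\theta|.$$
In Case 2, regard $\theta/|\theta|$ as a row vector in $\mathbb R^{r^2}$. One application gives $|\langle u_i,\theta\rangle|\le t_m|\theta|$. So in both cases, with probability at least $0.94$,
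$$\langle y_i,\theta\rangle\le\frac{t_m^2}\Delta\,\chi|\theta|.\tag{9}$$

With positive probability, (7), (8) and (9) all hold. Together they give
$$\frac1{40}\le\frac{2t_m^2}{\eta\Delta}\lesssim\frac{k^2\log k}\Delta\le c,$$
which is false for small enough $c$. ∎

### E.4 Proof of Corollary 3.5

For unconditional norms, the rank property implies $\kappa(X)\le\operatorname{polylog}d$ by Proposition 3.3. This implies $s(X)\le\operatorname{polylog}d$ by Proposition 2.3, which implies the rank property by Theorem 2.4.

For matrix norms, assume the rank property. If $\Delta$ exceeds a large constant, apply Theorem 3.4 with $n=k=\lfloor\Delta^{1/3}\rfloor$, $\epsilon=1$ and $\delta=1/(300k)$. It gives $c\le\operatorname{polylog}(d)/\sqrt k$, so $\Delta\le\operatorname{polylog}d$.

Let $A$ have singular values $a_1\ge a_2\ge\cdots$. Then $a_r\phi(r)\le\|A\|_*$ for every $r$, and splitting the singular values into dyadic blocks gives $\|A\|_*\le\sum_la_{2^l}\phi(2^l)$. Hence
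$$\frac{|A|}{\Delta\sqrt{1+\log N}}\le\|A\|_*\le\Delta(1+\log_2N)|A|.$$
By duality, $X$ is within polylogarithmic factors of the Frobenius norm.

For any norm with this last property, rescaling the Euclidean dictionary of Proposition 2.3 gives $s(X)\le\operatorname{polylog}d$. Theorem 2.4 then gives the rank property. ∎
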